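\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of the oracle inequality for\\ wavelet regression with errors in variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For multivariate regression with noisy covariates, Chichignoud, Hoang, Pham Ngoc and Rivoirard
proved a pointwise oracle inequality for a wavelet estimator whose resolution level is selected
with an empirical variance penalty. We give a short and self-contained proof. One exponential
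moment bound, derived from Taylor's formula, controls the excess of the stochastic error over the
random penalty, so the empirical variance is never compared with the true one. The range of the
main tuning constant is unchanged. The condition on the second tuning constant and two conditions
on the covariate noise disappear. Rates over anisotropic H\"older classes follow.
\end{abstract}

\noindent\textbf{Keywords}: Deconvolution. Oracle inequality. Self-normalized sums. Wavelets.\\
\textbf{Primary subjects}. 62G08

\section{Introduction}

Let $(W_1,Y_1),\dots,(W_n,Y_n)$ be an i.i.d.\ sample from the errors-in-variables model
$$Y_l=m(X_l)+\eps_l,\qquad W_l=X_l+\delta_l,$$
in which $X_l$, $\delta_l$ and $\eps_l$ are independent. The hidden covariate $X_l\in\R^d$ has a
bounded density $f_X$, the error $\delta_l$ has a known density $g$, and
$\eps_l\sim\mathcal N(0,s^2)$. The function $m$ is bounded, and the target is its value at a point
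$x\in[0,1]^d$.

Since \cite{FT}, the usual approach has been to estimate $p:=mf_X$ and $f_X$ by deconvolution and
to take the ratio. \cite{CHPR} estimate $p(x)$ by wavelet projections and choose an anisotropic
resolution level by the method of \cite{GL}. Their main result, Theorem~1 of their paper, is an
oracle inequality with remainder $o(n^{-q})$ for the $q$-th moment of the error. (Numbering refers
to the arXiv version.) What makes it difficult is that the penalty is random, being built on the
sample variance of unbounded variables. Related rules, such as those of \cite{CL} and \cite{NP},
use a deterministic variance bound.

The original proof first applies Bernstein's inequality with the true variance. It then shows that
an inflated sample variance is rarely too small. This second step conditions on the size of the
$\eps_l$, uses Bernstein's inequality again, and invokes the inequality of \cite{HRB} for degenerate
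$U$-statistics. The exceptional event needs its own moment bounds. The second step can be shortened
with the empirical Bernstein bounds of \cite{AMS} or \cite{MP}. These, however, are themselves proved
through concentration of the sample variance, and they concern bounded variables, so the truncation
and the exceptional event remain.

In the present note we remove both steps. Let $M$ be a sum of centered i.i.d.\ variables and $Q$ the
sum of their squares. A geometric mean is at least the smaller of its two terms, so for any
$\lambda,u>0$,
\begin{equation}\label{key}
e^{\lambda(M-\sqrt{2uQ})}\le e^{\lambda M-2u}+e^{\lambda M-\lambda^2Q}.
\end{equation}
Each term on the right is a product of independent factors, and one deterministic $\lambda$ gives
both expectations the required size (Lemma~\ref{lem:exp}). This bounds every moment of the excess of
the error over the penalty. We need no truncation, no exceptional event and no external concentration
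inequality. On the analytic side, Plancherel's identity replaces the pointwise decay estimate for the
deconvolved wavelet.

Several ingredients are borrowed. Splitting according to the size of $Q$, and expanding the joint
Laplace transform of $(M,Q)$, are standard for self-normalized sums; see \cite{Shao} and \cite{JSW}.
The link between these sums and Student's statistic goes back to \cite{Efron}. Exponential bounds with
a cubic correction appear in \cite{FGL}. \cite{RM} use such bounds to obtain empirical Bernstein
intervals for unbounded data, choosing $\lambda$ from a pilot sample or a grid. Plancherel's identity
is the usual tool for variances in deconvolution, as in \cite{CL}. The deterministic comparison of
estimators is the Goldenshluger--Lepski argument, as in \cite{CHPR}. Our contribution is the use of
\eqref{key} to reach the remainder of the oracle inequality directly.

Section~\ref{sec:proc} recalls the procedure, Section~\ref{sec:rates} states the results and
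Section~\ref{sec:proofs} proves them. The whole proof of the oracle inequality consists of
Section~\ref{sec:proof1}, Proposition~\ref{prop:excess} and Lemmas~\ref{lem:exp} and~\ref{lem:T}. The
remaining arguments serve only for the rates.

\paragraph{Notation}
For $j\in\N^d$, where $\N=\{0,1,\dots\}$, put $S_j=j_1+\dots+j_d$ and $2^jy=(2^{j_l}y_l)_{l\le d}$.
For $k\in\Z^d$ and a function $h$ on $\R^d$, put $h_{j,k}(y)=2^{S_j/2}h(2^jy-k)$. The minimum
$j\wedge j'$ and the order $j\le j'$ are coordinatewise. We write $y_+=\max(y,0)$ and
$\F(h)(t)=\int e^{-i\langle t,y\rangle}h(y)\,dy$. Throughout, $n\ge3$.

\section{The estimation procedure}\label{sec:proc}

The procedure described here is that of \cite{CHPR}.

\subsection{Projection kernels and estimators of $p$}

Let $\varphi$ be a real father wavelet with the following properties.
\begin{itemize}
\item (A1) $\varphi$ vanishes outside $[-A,A]$.
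\item (A2) For some integer $N\ge1$, all $y\in\R$ and $\ell=0,\dots,N$,
$$\int\sum_{k\in\Z}\varphi(y-k)\varphi(z-k)(z-y)^\ell\,dz=\mathbf 1_{\{\ell=0\}}.$$
\item (A3) $\varphi\in\mathcal C^r$ for some integer $r\ge2$.
\end{itemize}
With $\Phi(y)=\prod_l\varphi(y_l)$, the projection of $p$ at level $j$ is
$$p_j(x)=\int K_j(x,y)p(y)\,dy,\qquad K_j(x,y)=\sum_k\Phi_{j,k}(x)\Phi_{j,k}(y).$$
Define
$$(\D_j\varphi)(w)=\frac1{(2\pi)^d}\int e^{-i\langle t,w\rangle}
\frac{\overline{\F(\Phi)(t)}}{\F(g)(2^jt)}\,dt,\qquad
T_j(w)=\sum_k\Phi_{j,k}(x)(\D_j\varphi)_{j,k}(w).$$
The factor $(2\pi)^{-d}$, not displayed in the original paper, comes from Fourier inversion and plays
no role in Theorem~\ref{th:oracle}. The estimator of $p_j(x)$, which is unbiased by
Lemma~\ref{lem:T}, is
$$\hat p_j(x)=\frac1n\sum_{l=1}^nU_{j,l},\qquad U_{j,l}=Y_lT_j(W_l).$$

\subsection{The Goldenshluger--Lepski selection rule}

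All levels in the rule and in the oracle inequality range over
$$J=\big\{j\in\N^d:\ 2^{S_j}\le\lfloor n/\log^2n\rfloor\big\}.$$
This set is stable under $\wedge$ and has at most $(1+\log_2n)^d$ elements. Let
$\sigma_j^2=\mathrm{Var}(U_{j,1})$ and
$$\hat\sigma_j^2=\frac1{n(n-1)}\sum_{v<l}(U_{j,l}-U_{j,v})^2
=\frac1{n-1}\sum_{l=1}^n\big(U_{j,l}-\hat p_j(x)\big)^2.$$
Given constants $\gamma>0$, $\tilde\gamma\ge0$ and $\eps\ge0$, put
$$c_j=16(2\|m\|_\infty+s)\|T_j\|_\infty,\qquad
C_j=\big(\|m\|_\infty+s\sqrt{2\tilde\gamma\log n}\big)\|T_j\|_\infty,$$
$$\tilde\sigma_{j,\tilde\gamma}^2=\hat\sigma_j^2
+2C_j\sqrt{2\tilde\gamma\hat\sigma_j^2\frac{\log n}n}+8\tilde\gamma C_j^2\frac{\log n}n.$$
The penalties are
$$\Gamma_\gamma(j)=\sqrt{\frac{2\gamma(1+\eps)\tilde\sigma^2_{j,\tilde\gamma}\log n}n}
+\frac{c_j\gamma\log n}n,$$
$$\Gamma_\gamma(j,j')=\Gamma_\gamma(j)+\Gamma_\gamma(j\wedge j'),\qquad
\Gamma^*_\gamma(j)=\max_{j'\in J}\Gamma_\gamma(j,j').$$
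The selected level $\hat j$ is a minimizer over $J$ of
$$\hat R_j=\max_{j'\in J}\big\{|\hat p_{j\wedge j'}(x)-\hat p_{j'}(x)|-\Gamma_\gamma(j',j)\big\}_+
+\Gamma_\gamma^*(j).$$

\section{Rates of convergence}\label{sec:rates}

We assume that $\F(g)(t)=\prod_l\F(g_l)(t_l)$ and that, for some $c_g>0$ and $0\le\nu\le r-2$,
\begin{equation}\label{noise}
|\F(g_l)(t)|\ge c_g(1+|t|)^{-\nu},\qquad t\in\R,\quad l=1,\dots,d.
\end{equation}
The letter $C$ denotes constants that may depend on $q$, $d$, $\gamma$, $\tilde\gamma$, $\eps$,
$\varphi$, $\nu$, $c_g$, $s$, $\|m\|_\infty$, $\|f_X\|_\infty$ and, where it occurs, the smoothness
$\vec\beta$. They never depend on $n$, $x$, the level or the H\"older radius $L$.

\subsection{Oracle inequality and rates for $p(\cdot)$}

The bias at level $\eta$ is measured by
$$B(\eta)=\max\Big(\max_{j'\in J}\big|\E\hat p_{\eta\wedge j'}(x)-\E\hat p_{j'}(x)\big|,\
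\big|\E\hat p_\eta(x)-p(x)\big|\Big).$$

\begin{Th}\label{th:oracle}
Let $q\ge1$ and $R_1=2^{q-1}3^q$. For all $\gamma>0$, $\tilde\gamma\ge0$ and $\eps\ge0$,
$$\E\big|\hat p_{\hat j}(x)-p(x)\big|^q\le
R_1\min_{\eta\in J}\E\big[\{B(\eta)+\Gamma^*_\gamma(\eta)\}^q\big]+C(\log n)^dn^{q\nu-\gamma}.$$
In particular, the remainder is $o(n^{-q})$ whenever $\gamma>q(\nu+1)$.
\end{Th}

This contains Theorem~1 of \cite{CHPR}. That theorem also requires $\tilde\gamma>2q(\nu+2)$,
$\eps>0$, and upper bounds on $\F(g_l)$ and on its derivative. Here one may take
$\tilde\gamma=\eps=0$, which puts the plain sample variance in the penalty, as those authors do in
their simulations.

\begin{definition}[Anisotropic H\"older class]
Let $\vec\beta\in(0,\infty)^d$, $L>0$ and $b_l=\lfloor\beta_l\rfloor$, and let $(e_l)$ be the canonical
basis of $\R^d$. A bounded function $f$ is in $\mathbb H_d(\vec\beta,L)$ if
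$$|\partial_l^{b_l}f(y+ze_l)-\partial_l^{b_l}f(y)|\le L|z|^{\beta_l-b_l},
\qquad y\in\R^d,\ z\in\R,\ l=1,\dots,d.$$
\end{definition}

We impose the condition on $\R^d$ because the kernels reach outside the unit cube. For integer
$\beta_l$, the proofs work equally with $b_l=\beta_l-1$. Put
$$\bar\beta=\Big(\sum_{l=1}^d\frac1{\beta_l}\Big)^{-1},\qquad
\psi_n=L^{\frac{2\nu+1}{2\bar\beta+2\nu+1}}
\Big(\frac{\log n}n\Big)^{\frac{\bar\beta}{2\bar\beta+2\nu+1}}.$$

\begin{Th}\label{th:p}
Let $q\ge1$ and $\gamma>q(\nu+1)$. Suppose that $b_l\le N$ for all $l$, which holds if
$\vec\beta\in(0,1]^d$. Then, for $n$ large enough and $p\in\mathbb H_d(\vec\beta,L)$,
$$\E\big|\hat p_{\hat j}(x)-p(x)\big|^q\le C\psi_n^q.$$
\end{Th}

Here and below, how large $n$ must be depends only on $L$ and on the parameters allowed in $C$.

\subsection{Rates for $m(\cdot)$}

Given an estimator $\hat f_X$ of the design density, set
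$\hat m(x)=\hat p_{\hat j}(x)/\max(\hat f_X(x),n^{-1/2})$.

\begin{Th}\label{th:m}
In the setting of Theorem~\ref{th:p}, suppose that $f_X(x)\ge f_0>0$ and that, for some $\kappa>0$,
\begin{equation}\label{fhat}
\P\big(|\hat f_X(x)-f_X(x)|>\kappa\psi_n\big)\le n^{-2q}.
\end{equation}
Then $\E|\hat m(x)-m(x)|^q\le C\psi_n^q$ for $n$ large enough, where $C$ also depends on $f_0$ and
$\kappa$.
\end{Th}

\cite{CHPR} take for $\hat f_X$ the estimator of \cite{CL}, for which they quote \eqref{fhat}. They
state their Theorem~3 for $m\in\mathbb H_d(\vec\beta,L)$, but its proof uses the smoothness of $p$
together with \eqref{fhat}. We have therefore taken these two properties as the hypotheses.

\section{Proofs}\label{sec:proofs}

We drop the argument $x$ and the subscript $\gamma$ when no confusion can arise.

\subsection{Proofs of theorems}

The propositions and lemmas used here are proved in Section~\ref{sec:aux}.

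\subsubsection{Proof of Theorem \ref{th:oracle}}\label{sec:proof1}

Let $\zeta=\max_{j\in J}\{|\hat p_j-\E\hat p_j|-\Gamma(j)\}_+$. For $j,\eta\in J$, the definition of
$\hat R_\eta$ gives
$$|\hat p_{\eta\wedge j}-\hat p_j|\le\hat R_\eta-\Gamma^*(\eta)+\Gamma^*(j).$$
Adding the same inequality with $j$ and $\eta$ exchanged, we get
$|\hat p_j-\hat p_\eta|\le\hat R_j+\hat R_\eta$. Hence
$|\hat p_{\hat j}-\hat p_\eta|\le2\hat R_\eta$. By the triangle inequality,
$\hat R_\eta\le B(\eta)+\Gamma^*(\eta)+2\zeta$ and
$|\hat p_\eta-p|\le B(\eta)+\Gamma^*(\eta)+\zeta$. Therefore
\begin{equation}\label{path}
|\hat p_{\hat j}-p|\le3\{B(\eta)+\Gamma^*(\eta)\}+5\zeta.
\end{equation}
On $J$ we have $2^{S_j}\le n$, so Lemma~\ref{lem:T} gives $\sigma_j/\sqrt n+c_j/n\le Cn^\nu$. Summing
the bound of Proposition~\ref{prop:excess} over $J$ yields
\begin{equation}\label{zeta}
\E\zeta^q\le C(\log n)^dn^{q\nu-\gamma}.
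\end{equation}
Now raise \eqref{path} to the power $q$, use $(a+b)^q\le2^{q-1}(a^q+b^q)$ and take expectations.\qed

\subsubsection{Proof of Theorem \ref{th:p}}

Let $h=(L^2n/\log n)^{1/(2\bar\beta+2\nu+1)}$, so that
$Lh^{-\bar\beta}=(h^{2\nu+1}\log n/n)^{1/2}=\psi_n$. For $n$ large, $1\le h\le n/\log^2n$. Take
$\eta_l=\lfloor(\bar\beta/\beta_l)\log_2h\rfloor$. Then $2^{S_\eta}\le h$, so $\eta\in J$, and
$2^{-\eta_l\beta_l}\le2^{\beta_l}h^{-\bar\beta}$. Proposition~\ref{prop:bias} and
Lemma~\ref{lem:Gamma} give
\begin{equation}\label{trade}
\E\big[\{B(\eta)+\Gamma^*(\eta)\}^{a}\big]\le C\psi_n^{a},\qquad a\in\{q,2q\}.
\end{equation}
Since $n^{-1}=o(\psi_n)$, the result follows from Theorem~\ref{th:oracle}.\qed

\subsubsection{Proof of Theorem \ref{th:m}}

Let $G=\{|\hat f_X-f_X|\le\kappa\psi_n\}$. For $n$ large, $\hat f_X\ge f_0/2\ge n^{-1/2}$ on $G$. On
this event,
$$|\hat m-m|=\frac{|\hat p_{\hat j}-p+m(f_X-\hat f_X)|}{\hat f_X}
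\le C\big(|\hat p_{\hat j}-p|+\psi_n\big),$$
and Theorem~\ref{th:p} applies. On $G^c$, \eqref{path} gives
$|\hat m-m|\le C\sqrt n\,\{1+B(\eta)+\Gamma^*(\eta)+\zeta\}$, with $\eta$ as in \eqref{trade}. By the
Cauchy--Schwarz inequality, \eqref{trade}, \eqref{fhat} and \eqref{zeta},
$$\E\big[|\hat m-m|^q\mathbf 1_{G^c}\big]\le Cn^{q/2}\big\{\P(G^c)^{1/2}+\E\zeta^q\big\}
\le Cn^{-q/2},$$
which is $o(\psi_n^q)$.\qed

\subsection{Auxiliary results}\label{sec:aux}

\subsubsection{Statements and proofs of propositions}

The first proposition bounds the excess of the stochastic error over the penalty.

\begin{Prop}\label{prop:excess}
For $q\ge1$, $\gamma>0$ and $j\in J$,
$$\E\big[\{|\hat p_j-\E\hat p_j|-\Gamma(j)\}_+^q\big]
\le Cn^{-\gamma}\Big(\frac{\sigma_j}{\sqrt n}+\frac{c_j}n\Big)^q,$$
where $C$ depends only on $q$ and $\gamma$.
\end{Prop}

It rests on the following lemma.

\begin{lemma}\label{lem:exp}
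Let $\xi_1,\dots,\xi_n$ be i.i.d.\ and centered, with finite variance $\sigma^2$. Suppose that, for
some $c>0$,
\begin{equation}\label{third}
\E\big[|\xi_1|^3e^{|\xi_1|/c}\big]\le c\sigma^2/2.
\end{equation}
Put $M=\sum_l\xi_l$ and $Q=\sum_l\xi_l^2$. For $u>0$, define $\lambda$ by
$1/\lambda=\max\big(c,\sigma\sqrt{n/(2u)}\big)$. Then
$$\E\exp\big\{\lambda\big(|M|-\sqrt{2uQ}-cu\big)\big\}\le4e^{-u}.$$
\end{lemma}

\begin{proof}
For $\theta\in\{0,1\}$ and $y\in\R$, Taylor's formula gives
\begin{equation}\label{taylor}
e^{y-\theta y^2}\le1+y+(1-2\theta)y^2/2+|y|^3e^{|y|}.
\end{equation}
For $\theta=1$, this uses that the third derivative of $e^{y-y^2}$ is at most $6$ in absolute value.
Indeed, it equals $z(z^2-6)e^{(1-z^2)/4}$ with $z=1-2y$. At its extrema $(z^2-6)^2=24$, so its square
is at most $24\max_zz^2e^{(1-z^2)/2}=48/\sqrt e<36$.

Set $\rho=\lambda c$ and $w=n\lambda^2\sigma^2/2$. By the choice of $\lambda$, we have $\rho\le1$ and
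$w\le u$, and one of these is an equality. Hence $(1-\rho)w=(1-\rho)u$. By \eqref{taylor} and
\eqref{third},
$$\E e^{\lambda\xi_1-\theta\lambda^2\xi_1^2}\le1+(1-2\theta+\rho)w/n.$$
By independence, it follows that
$$\E e^{\lambda M-2u}\le e^{(1+\rho)w-2u}\le e^{-(1-\rho)u},\qquad
\E e^{\lambda M-\lambda^2Q}\le e^{-(1-\rho)w}=e^{-(1-\rho)u}.$$
Since $\lambda\sqrt{2uQ}\ge\min(2u,\lambda^2Q)$, inequality \eqref{key} holds, and so
$\E e^{\lambda(M-\sqrt{2uQ})}\le2e^{-(1-\rho)u}$. Multiply by $e^{-\lambda cu}=e^{-\rho u}$, and add
the same bound for the variables $-\xi_l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:excess}]
We apply the lemma to $\xi_l=U_{j,l}-\E U_{j,l}$ with $c=c_j$. (If $c_j=0$, then $\xi_l=0$ and there
is nothing to prove.)

We first check \eqref{third}. Write $\xi_1=a+bZ$, where
$$a=m(X_1)T_j(W_1)-\E[m(X_1)T_j(W_1)],\qquad b=sT_j(W_1),$$
and $Z\sim\mathcal N(0,1)$ is independent of $(a,b)$. Let $\tau=\sqrt{a^2+b^2}$ and
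$H=\sqrt{1+Z^2}\ge1$. Then $|\xi_1|\le\tau H$, $\tau\le c_j/16$ and $\E\tau^2=\sigma_j^2$. Moreover,
$\E H^6=28$ and $\E e^{H^2/8}=2e^{1/8}/\sqrt3<2$. By independence and the Cauchy--Schwarz inequality,
$$\E\big[|\xi_1|^3e^{|\xi_1|/c_j}\big]\le\E[\tau^3]\,\E\big[H^3e^{H^2/16}\big]
\le\frac{c_j\sigma_j^2}{16}\sqrt{56}\le\frac{c_j\sigma_j^2}2.$$

Next we pass from $Q$ to the sample variance. Put $t=\sqrt{2\gamma\log n/n}$ and
$u=\gamma\log n/(1+t)^2$. The identity $Q=(n-1)\hat\sigma_j^2+M^2/n$ gives
$\hat\sigma_j\ge\sqrt{Q/n}-|M|/n$. Since $\Gamma(j)\ge t\hat\sigma_j+c_j\gamma\log n/n$, we obtain
\begin{align*}
|\hat p_j-\E\hat p_j|-\Gamma(j)
&\le(1+t)\frac{|M|}n-t\sqrt{\frac Qn}-(1+t)^2\frac{c_ju}n\\
&\le\frac{1+t}n\big(|M|-\sqrt{2uQ}-c_ju\big).
\end{align*}
As $y_+^q\le(q/\lambda)^qe^{\lambda y}$ for all real $y$, Lemma~\ref{lem:exp} bounds the expectation in
the proposition by
$$4e^{-u}q^q(1+t)^q\max\Big(\frac{c_j}n,\frac{\sigma_j}{\sqrt{2un}}\Big)^q.$$
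Finally, $t$, $1/u$ and $t\log n$ are bounded in terms of $\gamma$ alone, and
$u\ge(1-2t)\gamma\log n$. Thus $e^{-u}\le Cn^{-\gamma}$, and the result follows.
\end{proof}

The second proposition bounds the bias.

\begin{Prop}\label{prop:bias}
If $p\in\mathbb H_d(\vec\beta,L)$ and $b_l\le N$ for all $l$, then
$B(\eta)\le CL\sum_l2^{-\eta_l\beta_l}$.
\end{Prop}

\begin{proof}
Let $P_{l,i}$ act on the $l$-th variable through the kernel
$2^i\sum_k\varphi(2^iy-k)\varphi(2^iz-k)$, and let $P_{l,\infty}$ be the identity. By (A1), this kernel
is bounded by $C2^i$ and vanishes for $|y-z|>2A2^{-i}$. So these operators are uniformly bounded for
the supremum norm, and they commute for distinct $l$. In the $l$-th variable, $p$ differs from its
Taylor polynomial of degree $b_l$ at $y$ by at most $L|z-y|^{\beta_l}$. Hence (A2) gives
$$\|P_{l,i}p-p\|_\infty\le CL2^{-i\beta_l}.$$
For $j'\in(\N\cup\{\infty\})^d$, write $p_{j'}=P_{1,j'_1}\cdots P_{d,j'_d}p$. At $x$, this equals
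$\E\hat p_{j'}$ for $j'\in J$, by Lemma~\ref{lem:T}, and it equals $p$ for $j'=(\infty,\dots,\infty)$.
Move from $\eta\wedge j'$ to $j'$ one coordinate at a time. Coordinate $l$ changes only if
$j'_l>\eta_l$, and the function then changes by at most
$C\|P_{l,\eta_l}p-P_{l,j'_l}p\|_\infty\le CL2^{-\eta_l\beta_l}$. Summing over $l$ bounds both terms of
$B(\eta)$.
\end{proof}

\subsubsection{Appendix}

\begin{lemma}\label{lem:T}
For every $j\in\N^d$, we have $\E\hat p_j(x)=p_j(x)$ and
$$\|T_j\|_\infty+c_j\le C2^{S_j(\nu+1)},\qquad \E T_j^2(W_1)+\sigma_j^2\le C2^{S_j(2\nu+1)}.$$
\end{lemma}

\begin{proof}
By (A1), (A3) and integration by parts, $|\F(\varphi)(t)|\le C(1+|t|)^{-r}$. With \eqref{noise} and
$r\ge\nu+2$, this gives
$$\left|\frac{\F(\Phi)(t)}{\F(g)(2^jt)}\right|\le C2^{S_j\nu}\prod_{l=1}^d(1+|t_l|)^{-2}.$$
The product is both integrable and square integrable. So $\D_j\varphi$ is well defined, it is real by
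Hermitian symmetry, and, using Plancherel's identity,
$$\|\D_j\varphi\|_\infty+\|\D_j\varphi\|_2\le C2^{S_j\nu}.$$
The map $h\mapsto h_{j,k}$ preserves the $L^2$ norm and multiplies the supremum norm by $2^{S_j/2}$.
Also $\sum_k|\Phi_{j,k}(x)|\le C2^{S_j/2}$ by (A1). Hence $\|T_j\|_\infty\le C2^{S_j(\nu+1)}$ and
$\|T_j\|_2\le C2^{S_j(\nu+1/2)}$. The stated bounds follow, because the density of $W_1$ is at most
$\|f_X\|_\infty$ and $\sigma_j^2\le(\|m\|_\infty^2+s^2)\E T_j^2(W_1)$.

Since $\E e^{-i\langle t,2^j\delta_1\rangle}=\F(g)(2^jt)$, Fubini's theorem and Fourier inversion give
$\E(\D_j\varphi)(z+2^j\delta_1)=\Phi(z)$. Thus $\E[T_j(W_1)\mid X_1]=K_j(x,X_1)$ and
$\E\hat p_j(x)=\E[m(X_1)K_j(x,X_1)]=p_j(x)$.
\end{proof}

\begin{lemma}\label{lem:Gamma}
For every $q\ge1$ and $\eta\in J$,
$$\E[\Gamma^*(\eta)^q]\le C\big(2^{S_\eta(2\nu+1)}\log n/n\big)^{q/2}.$$
\end{lemma}

\begin{proof}
By Jensen's inequality we may assume that $q=2k$ is an even integer. Let $j\in J$ and
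$v_j=2^{S_j(2\nu+1)}$. Lemma~\ref{lem:T} and the definition of $J$ give
\begin{equation}\label{Tsup}
\|T_j\|_\infty^2\le Cnv_j/\log^2n.
\end{equation}
Hence, for $i=1,\dots,k$,
$$n\E U_{j,1}^{2i}\le n\,\E\big[(\|m\|_\infty+|\eps_1|)^{2i}\big]\,\|T_j\|_\infty^{2i-2}\,
\E T_j^2(W_1)\le C(nv_j)^i.$$
Expand $(\sum_lU_{j,l}^2)^k$ and group the terms according to which indices coincide. With $\pi$
ranging over the partitions of $\{1,\dots,k\}$, this gives
$$\E\Big[\Big(\sum_lU_{j,l}^2\Big)^k\Big]\le\sum_\pi\prod_{I\in\pi}n\E U_{j,1}^{2|I|}\le C(nv_j)^k.$$
Since $(n-1)\hat\sigma_j^2\le\sum_lU_{j,l}^2$, we get $\E\hat\sigma_j^q\le Cv_j^{q/2}$. Next,
$\tilde\sigma_{j,\tilde\gamma}\le\hat\sigma_j+C_j\sqrt{8\tilde\gamma\log n/n}$, so \eqref{Tsup} gives
$\Gamma(j)\le C(\hat\sigma_j+\sqrt{v_j})\sqrt{\log n/n}$. Finally,
$\Gamma^*(\eta)\le2\sum_{j\le\eta}\Gamma(j)$ and $\sum_{j\le\eta}\sqrt{v_j}\le C\sqrt{v_\eta}$.
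Minkowski's inequality concludes the proof.
\end{proof}

\end{document}
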